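# The Catapult Phase of Wide ReLU Networks via Activation-Switch Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on wide ReLU networks when the step size exceeds the stability threshold of the linearized model. In experiments the loss then rises, the network becomes less sharp, and training converges anyway. We prove this catapult behavior on finite data sets in any input dimension. The step size is $\eta=(2+\delta)/\lambda$, where $\lambda$ is the top eigenvalue of the limiting tangent kernel and $\delta>0$ is small but independent of the width $m$. For one hidden layer, Gaussian initialization, and inputs with nonnegative inner products, we determine the loss curve to leading order. The loss peaks at an explicit multiple of $\delta^2m$ and then tends to zero, and the final sharpness is $(2-\chi\delta+O(\delta^2))/\eta$. Activation switches act as a friction term, whose coefficient is given by a conditional Kac–Rice formula. They force $0<\chi<1$, whereas the quadratic model with frozen gates has $\chi=1$. For zero-initialized output weights, we prove a catapult phase with $\chi=1$ at every depth, without any sign condition on the inputs.

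## 1. Introduction

Gradient descent on a linear least-squares model is unstable once the step size exceeds $2/\lambda$, where $\lambda$ is the top eigenvalue of the kernel matrix. Wide neural networks follow their linearization below this threshold, but they need not diverge above it. Lewkowycz et al. [14] observed that the loss grows to the order of the width, the top eigenvalue of the tangent kernel drops, and training then converges. They named this regime the *catapult phase*. We call that eigenvalue the *sharpness*. A *gate* records whether one neuron is active on one training input, and an *activation switch* is a change of a gate during one gradient step.

We prove that the catapult phase exists for ReLU networks trained on multidimensional data. Our first theorem concerns one hidden layer with Gaussian initialization. With a bias coordinate, it applies to every finite set of distinct points in the unit ball. It gives the peak loss, the final sharpness, the final convergence rate, and the fraction of gates that training closes. Our second theorem concerns any fixed depth, with all layers trained and the output weights initialized at zero.

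Small step sizes are well understood. The tangent kernel is asymptotically constant [12, 13], and gradient descent converges for sufficiently wide ReLU networks [2, 8]. Finite-width changes of the kernel are studied in [9, 11]. Geiger et al. [10] observe that the nonsmoothness of ReLU affects these changes, and Chaudhari and Moura [5] bound the number of switches in bias-only training.

Above the threshold, the analysis in [14] is based on two-layer linear networks. Zhu et al. [17] prove catapult dynamics for the second-order Taylor model of a two-layer ReLU network, in which the gates are frozen, with one example or with one-dimensional inputs. Agarwala et al. [1] study related second-order regression models. The closest existence result is due to Meltzer and Liu [15]. They give sufficient conditions for quadratic models and two-layer homogeneous networks by showing that the weight norm decreases when the loss is large. They also find experimentally that large steps make ReLU activations sparse. For the Gaussian ReLU network on general data, however, the basic norm bound covers no supercritical step size (Remark 4.3). For smooth losses, Damian et al. [7] explain the edge of stability [6] by a drift that lowers the sharpness in proportion to the squared oscillation amplitude. That drift is one of the two terms in our limit equation. To our knowledge, no earlier result proves a catapult phase for ReLU networks with moving gates on general multidimensional data.

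The main difficulty is that the gates cannot be frozen, even for small $\delta$. With Gaussian output weights, a fraction of order $\delta$ of the gates switch, and they change the sharpness by the same order as the smooth drift. We count first switches by conditioning on all Gaussian coordinates of a neuron except the relevant preactivation. This is a Kac–Rice calculation [3]. Özkan and Hirsch [16] use such a conditional calculation to count switches along input paths at initialization; here the path is generated by training.

A gate can also switch repeatedly, because the iterates oscillate. We show that every switch pushes the preactivations downward. This bounds the effect of repeated switches and shows that, for nearly all neurons, only the first switch matters.

Section 2 states the theorems, Section 3 outlines the proofs, and Section 4 evaluates the constants. The appendices contain the complete arguments.

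## 2. Model and main results

Fix nonzero inputs $x_1,\dots,x_n\in\mathbb R^d$, no two of which are collinear, and labels $y\in\mathbb R^n$. Let $G_{ik}=\langle x_i,x_k\rangle$ and $\sigma(z)=z_+$, with the convention $\sigma'(0)=0$. For a network $f$, put
$$
r(\theta)=(f(\theta,x_i)-y_i)_{i\le n},\qquad \mathcal L(\theta)=\tfrac12|r(\theta)|^2,\qquad K(\theta)_{ik}=\langle\nabla_\theta f(\theta,x_i),\nabla_\theta f(\theta,x_k)\rangle .
$$
In both models below, $K(\theta_0)$ converges in probability to a deterministic positive definite matrix $K$ with positive entries. By the Perron–Frobenius theorem, its top eigenvalue $\lambda$ is simple and has a unit eigenvector $e$ with positive entries. We run
$$
\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \eta=\frac{2+\delta}{\lambda},
$$
and write
$$
r_t=r(\theta_t),\qquad \rho_t=\frac{\eta r_t}{\sqrt m},\qquad s_t=\langle e,\rho_t\rangle,\qquad \rho_t^\perp=\rho_t-s_te,\qquad u_t=\sum_{k<t}|s_k| .
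$$
The constants $c,C,\delta_0$ and those in $O(\cdot)$ depend only on the inputs and the depth. "With high probability" means with probability tending to one as $m\to\infty$, for fixed $\delta$.

### 2.1. One hidden layer

Let
$$
f(\theta,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),
$$
with independent standard Gaussian initial parameters. Assume that
$$
G_{ik}\ge0\qquad\text{for all }i,k. \tag{2.1}
$$
This holds for nonnegative features. It also holds for arbitrary points of the unit ball once a bias coordinate equal to one is appended.

For one Gaussian neuron $(a,w)$, define
$$
z=(\langle w,x_i\rangle)_{i\le n},\quad D=\operatorname{diag}(\mathbf 1\{z_i>0\}),\quad h=Dz,\quad \Phi=\langle e,h\rangle,\quad Q=e^{\mathsf T}DGDe .
$$
Then $K=\mathbb E[a^2DGD+hh^{\mathsf T}]$. The first term is positive semidefinite with nonnegative entries. The second has positive entries, and it is positive definite because the functions $w\mapsto\sigma(\langle w,x_i\rangle)$ have distinct kink hyperplanes.

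Put
$$
V_i=G_{ii}e_i+\sum_{k\ne i}G_{ik}e_k\mathbf 1\{z_k>0\},\qquad q_i=e_i(2V_i-G_{ii}e_i).
$$
Thus $V_i$ is the value of $(GDe)_i$ when gate $i$ is open, and $q_i>0$ is the decrease of $Q$ when it closes. Define
$$
\mathsf S_i[F]=\frac{\mathbb E[V_iF\mid z_i=0]}{2\sqrt{2\pi G_{ii}}},\qquad 
\kappa_0=\frac2\lambda\,\mathbb E[Q(a^2Q+\Phi^2)]>0. \tag{2.2}
$$
The limiting profile is the solution of
$$
\begin{aligned}
&J'=R,\qquad R'=X,\qquad J(0)=R(0)=0,\\
&X(u)=1-\kappa_0J(u)-\frac2\lambda\sum_{i=1}^n\mathsf S_i[a^2q_iM(u)],\\
&M(u)=\max_{0\le u'\le u}\bigl(|a|R(u')+\Phi J(u')\bigr).
\end{aligned} \tag{2.3}
$$
Here $R$ is the rescaled residual and $X$ is the rescaled excess sharpness. We call the sum over $i$ the *switch term*.

**Lemma 2.1 (The profile).** *System (2.3) has a unique solution. The function $R$ has a first positive zero $u_*$ and is strictly concave on $[0,u_*]$. Moreover, $\chi:=-X(u_*)\in(0,1)$.*

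Let $R_{\max}$ be the maximum of $R$ on $[0,u_*]$.

**Theorem 2.2 (Catapult with Gaussian output weights).** *Assume (2.1). There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and every $y$, the following hold with high probability.*

1. *The iterates converge to a point $\theta_\infty$ with $\mathcal L(\theta_\infty)=0$. Every limit point of $|r_t|^{1/t}$ equals $1-\chi\delta+O(\delta^2)$.*
2. *Uniformly in $t$, we have $|\rho_t|=\delta R(u_t)+O(\delta^2)$, and*
$$
\max_t\mathcal L(\theta_t)=\tfrac18\lambda^2R_{\max}^2\,\delta^2m\,(1+O(\delta)).
$$
3. *The final sharpness satisfies $\eta\lambda_{\max}(K(\theta_\infty))=2-\chi\delta+O(\delta^2)$.*
4. *The fraction of neurons that are active on $x_i$ at $\theta_0$ and inactive at $\theta_\infty$ is $\delta\,\mathsf S_i[M(u_*)]+O(\delta^2)$. The fraction making the opposite change is $O(\delta^2)$.*

The last assertion proves that the catapult makes the activations sparser.

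### 2.2. Arbitrary depth

We now drop (2.1) and fix $L\ge1$. Let
$$
z^1(x)=W^1x,\qquad z^\ell(x)=\sqrt{2/m}\;W^\ell h^{\ell-1}(x),\qquad h^\ell=\sigma(z^\ell),\qquad f=\frac{\langle a,h^L\rangle}{\sqrt m}.
$$
All hidden layers have width $m$, and all parameters are trained. Initially, the matrices have independent standard Gaussian entries and $a=0$. The matrix $K$ is then the limit of $(m^{-1}\langle h^L(x_i),h^L(x_k)\rangle)_{ik}$.

**Theorem 2.3 (Catapult at every depth).** *There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and every $y$ with $\langle e,y\rangle\ne0$, the following hold with high probability. The iterates converge to a point $\theta_\infty$ with zero loss, and*
$$
c\,\delta^2m\le\max_t\mathcal L(\theta_t)\le C\delta^2m,\qquad 
\eta\lambda_{\max}(K(\theta_\infty))=2-\delta+O(\delta^{7/6}).
$$
*Every limit point of $|r_t|^{1/t}$ equals $1-\delta+O(\delta^{7/6})$.*

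## 3. Proof overview

### 3.1. Alternation and a finite clock

After a bounded number of steps, the residual is aligned with $e$ and changes sign at every step. We measure time by $u_t$. In this clock, the whole infinite training run occupies a bounded interval, and gradient descent becomes a perturbed Euler scheme for (2.3). The solution $R$ becomes negative just after $u_*$, whereas $|s_t|$ cannot. The clock must therefore stop near $u_*$, which proves convergence.

### 3.2. First and repeated switches

Put $J_t=\delta^{-1}\sum_{k<t}s_k^2$. Until its first switch, a neuron has preactivations
$$
z+\tfrac12(as_t-\delta\Phi J_t)\,GDe,
$$
up to an error of order $\delta^2$. An open gate $i$ therefore closes when its initial preactivation lies in an interval of length about $\delta V_iM/2$. Multiplying this length by the density of $z_i$ at zero gives (2.2).

Under (2.1), all preactivations of a neuron move in the same direction during a step. Gates open only on upward steps and close only on downward steps. An oscillating neuron thus descends with at least as many open gates as it ascends with. This pushes switching gates toward the closed state.

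### 3.3. Deep networks

If $a=0$ initially, the output weights oscillate in phase with the residual. The hidden weights then move by order $s_t^2$ per step, in an almost fixed direction. A rough switch count suffices, and the limit is (2.3) without the switch term.

## 4. Explicit constants

Set
$$
\gamma=\frac2\lambda\sum_i\mathsf S_i[|a|^3q_i]>0,\qquad 
\kappa=\kappa_0+\frac2\lambda\sum_i\mathsf S_i[a^2q_i\Phi],\qquad \zeta=\frac{\gamma}{2\sqrt\kappa}.
$$

**Corollary 4.1 (Height of the peak).** *If $\zeta<1$, then*
$$
R_{\max}=\kappa^{-1/2}\exp\Bigl(-\frac{\zeta\arccos\zeta}{\sqrt{1-\zeta^2}}\Bigr).
$$
*The exponent is $-1$ if $\zeta=1$, and $-\zeta\operatorname{arcosh}\zeta/\sqrt{\zeta^2-1}$ if $\zeta>1$.*

*Proof.* Until the peak, $M=|a|R+\Phi J$, so $X=1-\gamma R-\kappa J$. Hence $R''+\gamma R'+\kappa R=0$, with $R(0)=0$ and $R'(0)=1$. Evaluate this damped oscillator at its first critical point. ∎

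For one unit input, $\lambda=1$, $\kappa=\kappa_0=2$, and $\gamma=2/\pi$. Since $\Phi=0$ when $z_1=0$, the switch term is constant after the peak, and $X^2+2R^2$ is then conserved. Therefore
$$
\chi=\exp\Bigl(-\frac{\arccos(1/(\pi\sqrt2))}{\sqrt{2\pi^2-1}}\Bigr)\approx0.733 .
$$

**Remark 4.2 (Frozen gates).** The quadratic model of [17] keeps every gate at its initial value. The proof of Theorem 2.2 applies to it with no switches, and gives assertions 1–3 without the switch term. Then $X(u)=\cos(\sqrt{\kappa_0}\,u)$, $\chi=1$, and $R_{\max}=\kappa_0^{-1/2}$. That model therefore overestimates both the peak loss and the sharpness reduction at leading order. For one input, the true peak loss is about $0.54$ times its prediction.

**Remark 4.3 (The norm criterion).** In a two-layer network, the weight norm decreases at large loss while $\eta\lambda_{\max}(K(\theta))<4$. Combined with $\lambda_{\max}(K(\theta))\le\|G\||\theta|^2/m$, this covers $\eta<4/((d+1)\|G\|)$. For ReLU, $\lambda\le(\|G\|+\operatorname{tr}G)/2\le(d+1)\|G\|/2$, so all such steps are below $2/\lambda$.

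## 5. Discussion and limitations

The theorems establish an interval of supercritical step sizes, independent of the width, on which training converges. They also show that the initialization of the output layer decides whether switches matter at leading order.

The constant $\delta_0$ depends on the data, and we do not determine the largest convergent step size. The sample size and depth are fixed. For Gaussian output weights, negative inner products and additional hidden layers remain open. In those cases a preactivation can be driven toward zero from both sides, and our bound on repeated switches does not apply.

## Appendix A. Proof of Theorem 2.2: one hidden layer

We state four inputs, deduce the theorem, and then prove the inputs.

Write $\mathbb E_m$ for the average over neurons. Quantities without a time index, such as $a,z,D,\Phi,Q$, refer to a neuron at initialization. Put $N=1+|a|+|w|$. The *mass* of a set $\mathcal S$ of neurons is $\mathbb E_m[N^2;\mathcal S]$. Each neuron evolves by
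$$
a_{t+1}=a_t-\langle\rho_t,h_t\rangle,\qquad z_{t+1}=z_t+GD_t\omega_t,\qquad \omega_t:=-a_t\rho_t. \tag{A.1}
$$
Moreover, $\rho_t=\eta\mathbb E_m[a_th_t]-\eta y/\sqrt m$. Set
$$
K_t=K(\theta_t)=\mathbb E_m[a_t^2D_tGD_t+h_th_t^{\mathsf T}],\qquad p_t=\mathbb E_m[N|a_t|;\,D_{t+1}\ne D_t].
$$
The state at time $t$ is *$v$-close* if $|\rho_t|\le v$ and every neuron satisfies $|a_t-a|+|z_t-z|\le vN$.

**Lemma A.1 (Initial alignment).** *For every $\beta>0$ there is $t_0$ such that, for large $m$, the following hold with probability at least $1-\beta$. The state at $t_0$ is $\delta^2$-close, $\sum_{t\le t_0}|\rho_t|\le\delta^2$, $s_{t_0}\ne0$, and $|\rho_{t_0}^\perp|\le\delta|s_{t_0}|$.*

We work on this event and count time from $t_0$, which changes $u_t$ by at most $\delta^2$. Unindexed quantities still denote the Gaussian initial values. No later constant depends on $t_0$, so we may let $\beta\to0$ at the end. Define
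$$
R_t=\frac{|s_t|}\delta,\qquad J_t=\sum_{k<t}R_k|s_k|,\qquad M_t=\max_{k\le t}(|a|R_k+\Phi J_k),
$$
and define $X_t$ from $J_t$ and $M_t$ as in (2.3). Fix $U>u_*$ such that $X\le-\chi/2$ on $[u_*,U]$. A time $t$ is *admissible* if $u_t\le U$.

**Proposition A.2 (Confinement).** *With high probability, the following hold for all admissible $t$.*

1. *The state is $C\delta(\delta+u_t)$-close, and $|s_{t+1}|\ge(1+\delta-C\delta(\delta+u_t))|s_t|$.*
2. *We have $|\rho_t^\perp|+|\rho_t+\rho_{t+1}|\le C\delta|s_t|$.*
3. *For $k\le t$, we have $\sum_{k\le l<t}p_l|s_l|\le C\delta\,(|s_k|+\delta(u_t-u_k))$.*
4. *In a neuron with $|a|\ge C\delta N$, a gate that is closed at $t$ and open at $t+1$ is closed at $t+2$.*

**Proposition A.3 (Evolution of the sharpness).** *With high probability, for all admissible $t$,*
$$
|s_{t+1}|=\bigl(1+\delta X_t+O(\delta^2+p_t)\bigr)|s_t| .
$$
*If all times are admissible, then $\theta_t$ converges and $\eta\lambda_{\max}(K(\theta_\infty))=2+\delta X_\infty+O(\delta^2)$. The two fractions in Theorem 2.2(4) are then $\delta\,\mathsf S_i[M_\infty]+O(\delta^2)$ and $O(\delta^2)$.*

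**Lemma A.4 (Comparison with the profile).** *Consider (2.3) with or without its switch term. Let $\delta\le\varepsilon$, with $\varepsilon$ sufficiently small. Suppose that $0<|s_0|\le\delta^2$. Suppose also that, for admissible $t$ and $k\le t$, we have $|s_t|\le C\delta$, the lower bound in Proposition A.2(1), and*
$$
\Bigl||s_t|-|s_k|-\delta\sum_{k\le l<t}X_l|s_l|\Bigr|\le C\varepsilon\bigl(|s_k|+\delta(u_t-u_k)\bigr). \tag{A.2}
$$
*Then all times are admissible, $u_\infty=u_*+O(\varepsilon)$, and*
$$
(R_t,J_t,X_t)=(R,J,X)(u_t)+O(\varepsilon)
$$
*uniformly in $t$. Every limit point of $|s_t|^{1/t}$ equals $1-\chi\delta+O(\delta\varepsilon)$.*

*Proof of Theorem 2.2.* Propositions A.2(3) and A.3 give (A.2) with $\varepsilon=\delta$, so Lemma A.4 applies. Proposition A.2(2) gives $|\rho_t|=|s_t|(1+O(\delta^2))$. In particular, $\rho_t\to0$. Together with Proposition A.3, this proves assertion 1.

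The points $u_t$ have spacing $O(\delta)$ and converge to $u_*+O(\delta)$. Since $\mathcal L(\theta_t)=m|\rho_t|^2/(2\eta^2)$, assertion 2 follows. Finally, $X_\infty=-\chi+O(\delta)$ and $M_\infty=M(u_*)+O(\delta N)$. Proposition A.3 gives assertions 3 and 4. ∎

*Proof of Lemma A.4.* Let $d_t=\max_{k\le t}(|R_k-R(u_k)|+|J_k-J(u_k)|)$ for admissible $t$. The functions $R,J,X$ are Lipschitz on $[0,U]$, and the mesh is $O(\delta)$. A running maximum is Lipschitz in the supremum norm, so $|X_k-X(u_k)|\le C(d_k+\delta)$. By (A.2) with $k=0$ and the definition of $J_t$,
$$
d_t\le C\varepsilon+C\sum_{k<t}d_k|s_k| .
$$
Gronwall's inequality gives $d_t=O(\varepsilon)$.

If some time were not admissible, an earlier time would have $u_t\in[U-C\delta,U]$. Then $R_t=R(U)+O(\varepsilon)<0$, which is impossible. Thus $u_\infty\le U$, $R_t\to0$, and $R(u_\infty)=O(\varepsilon)$. If $u_\infty$ were smaller than a suitable constant $c$, the assumed lower bound would make $|s_t|$ nondecreasing, contradicting summability. The only zero of $R$ on $[c,U]$ is the simple zero $u_*$. Hence $u_\infty=u_*+O(\varepsilon)$.

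For large $k$, let $t\to\infty$ in (A.2). This gives $|s_k|=\delta(\chi+O(\varepsilon))(u_\infty-u_k)$. The positive tail $u_\infty-u_k$ is therefore multiplied by $1-\chi\delta+O(\delta\varepsilon)$ at each step, which proves the rate. ∎

*Proof of Lemma 2.1.* The value $X(u)$ is Lipschitz in the supremum norm of $(R,J)$ on $[0,u]$. Picard iteration gives a unique global solution. Initially $R>0$, and $X$ is strictly decreasing while $R>0$. If $R$ stayed positive forever, concavity would make it nondecreasing. Then $J\to\infty$ and $X\to-\infty$, a contradiction. So $u_*$ exists, and strict concavity gives $\chi>0$.

Now use $J\in[0,J_*]$ as the variable, where $J_*=J(u_*)$. Since $d(R^2/2)/dJ=X$ decreases, both $R^2$ and $R$ are concave in $J$. The running maximum of a concave function is concave, so $X$ is convex in $J$. It is not affine, because near zero $X=1-\gamma R-\kappa J$ and $R\sim\sqrt{2J}$. Consequently,
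$$
0=\int_0^{J_*}X\,dJ<\tfrac12J_*(1-\chi).\qquad∎
$$

## Appendix B. Proof of Proposition A.2: confinement

We use two elementary estimates. First, for fixed linearly independent linear forms $\varphi_1,\dots,\varphi_k$ in $(a,w)$,
$$
\mathbb E\bigl[N^2;\ \max_j|\varphi_j|\le vN\bigr]\le Cv^k . \tag{B.1}
$$
To see this, split $(a,w)$ into its component $g$ in the span of the forms and the orthogonal component $g'$. For small $v$, the event implies $|g|\le Cv(1+|g'|)$. Integrating first over $g$ gives (B.1). For larger $v$ the bound is trivial.

Second, every sequence of vectors satisfies
$$
|\Delta_t|+\Bigl|\sum_{k<t}\Delta_k\Bigr|\le C\Bigl(|\Delta_0|+\sum_{k<t}|\Delta_k+\Delta_{k+1}|\Bigr). \tag{B.2}
$$
This follows from the triangle inequality and $2\sum_{k<t}\Delta_k=\Delta_0-\Delta_t+\sum_{k<t}(\Delta_k+\Delta_{k+1})$.

**Lemma B.1 (One step).** *Fix $\xi\in(0,1]$. With high probability, every $v$-close state with $\xi\le v\le1$ satisfies $\rho_{t+1}=(I-\eta K_t)\rho_t+\epsilon_t$, where*
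$$
\|K_t-K\|+p_t\le Cv,\qquad \|K_{t+1}-K_t\|\le C(v|\rho_t|+p_t),\qquad |\epsilon_t|\le C(v|\rho_t|+p_t)|\rho_t| .
$$
*In particular,*
$$
|\rho_{t+1}-(I-\eta K)\rho_t|\le Cv|\rho_t| . \tag{B.3}
$$

**Lemma B.2 (Alternation).** *Suppose that $|\rho_0^\perp|\le\delta|s_0|$ and that (B.3) holds at each time $k\le t$ with $v=v_k$. Suppose that $v_k$ is nondecreasing and $\delta+v_t\le c_*$, for a small constant $c_*$. Then, for $k\le t$,*
$$
|\rho_k^\perp|+|\rho_k+\rho_{k+1}|\le C(\delta+v_k)|s_k|,\qquad |s_{k+1}|\ge(1+\delta-Cv_k)|s_k| .
$$

The next lemma is a discrete reflection estimate of Skorokhod type.

**Lemma B.3 (Repeated switches).** *Assume (2.1). Let $z_{l+1}=z_l+GD_l\omega_l$ for $k\le l<t$, where $D_l$ is the gate matrix of $z_l$ and each of these $\omega_l$ is entrywise nonnegative or entrywise nonpositive. For any $\omega_t$, put $W=|\omega_k|+\sum_{k\le l<t}|\omega_l+\omega_{l+1}|$. Then*
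$$
|z_t-z_k|+\sum_{k\le l<t}|(D_{l+1}-D_l)\omega_l|\le CW .
$$

*Proof of Proposition A.2.* Apply Lemma B.1 with $\xi=\delta^2$. Let $v_t$ be the least $v\ge\delta^2$ for which all states up to time $t$ are $v$-close. Suppose inductively that $t$ is admissible and $\delta+v_t\le c_*$. Lemma B.2 applies. Since $e$ is positive, after decreasing $c_*$ every coordinate of $\rho_k$ has the sign of $s_k$ and magnitude at least $c|s_k|$, for $k\le t$.

By (A.1), a neuron moves by $O(N|s_k|)$ in step $k$. Hence
$$
|\omega_k+\omega_{k+1}|+|\langle\rho_k,h_k\rangle+\langle\rho_{k+1},h_{k+1}\rangle|\le CN(\delta+v_k)|s_k| . \tag{B.4}
$$
Apply Lemma B.3 to $z_k$, and apply (B.2) to $\rho_k$ and to the increments of $a_k$. We obtain
$$
v_{t+1}\le C\delta^2+C\sum_{k\le t}(\delta+v_k)|s_k| . \tag{B.5}
$$
Since $u_{t+1}\le U+1$, Gronwall's inequality gives $v_{t+1}\le C\delta(\delta+u_{t+1})$. For small $\delta$ this closes the induction and proves assertions 1 and 2.

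For assertion 3, note that
$$
|a_l||s_l|\mathbf 1\{D_{l+1}\ne D_l\}\le C|(D_{l+1}-D_l)\omega_l| .
$$
By Lemma B.3 and (B.4), the sum over $k\le l<t$ is at most $CN(|s_k|+\delta(u_t-u_k))$. Only neurons with $\min_i|z_i|\le C\delta N$ contribute. They have mass $O(\delta)$ by (B.1) and the law of large numbers. Multiply by $N$ and average.

For assertion 4, suppose that gate $i$ opens in step $t$. Then $\omega_t\ge0$ and $D_{t+1}\ge D_t$. The identity
$$
D_t\omega_t+D_{t+1}\omega_{t+1}=D_{t+1}(\omega_t+\omega_{t+1})-(D_{t+1}-D_t)\omega_t \tag{B.6}
$$
gives $z_{t+2,i}\le z_{t,i}+C\delta N|s_t|-G_{ii}\omega_{t,i}$. Since $\omega_{t,i}\ge c(|a|-C\delta N)|s_t|$, this is negative when $|a|/(\delta N)$ exceeds a suitable constant. ∎

*Proof of Lemma B.1.* Let $T_t=\mathbb E_m[a_t\,h_t\otimes D_tGD_t]$. At initialization this tensor has mean zero. With high probability, the initial tensor and kernel are within $\xi$ of $0$ and $K$, and $\mathbb E_mN^2\le C$. Also, $\{\min_i|z_i|\le vN\}$ has mass at most $Cv$ for all $v\ge\xi$. The last claim follows from (B.1) and the law of large numbers at finitely many values $v=2^k\xi$.

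A neuron for which $D_t$ or $D_{t+1}$ differs from $D$ has $\min_i|z_i|\le CvN$. For every other neuron, the summands of $K_t$ and $T_t$ have changed by $O(vN^2)$. Hence $\|K_t-K\|+\|T_t\|+p_t\le Cv$.

Expanding $a_{t+1}h_{t+1}$ by (A.1) gives
$$
\epsilon_t=\eta\,\mathbb E_m[a_t\langle\rho_t,h_t\rangle D_tGD_t]\rho_t+\eta\,\mathbb E_m[a_{t+1}(D_{t+1}-D_t)z_{t+1}].
$$
The first term is $O(\|T_t\||\rho_t|^2)$. At a switch, $|z_{t+1,i}|\le C|a_t||\rho_t|$, so the second is $O(p_t|\rho_t|)$.

With the gates held at $D_t$, the linear part of the kernel increment consists of contractions of $T_t$ with $\rho_t$, and the remainder is $O(|\rho_t|^2)$. Updating the gates changes the summand of a switching neuron by at most $C(N|a_t|+N^2|\rho_t|^2)$. This proves the bound on $K_{t+1}-K_t$. ∎

*Proof of Lemma B.2.* The eigenvalues of $K$ on $e^\perp$ lie in $(0,\lambda)$. For small $\delta$, the norm of $I-\eta K$ on $e^\perp$ is therefore at most $1-2c$. Put $b_k=C_1(\delta+v_k)$ and assume $|\rho_k^\perp|\le b_k|s_k|$, with $b_k\le1$. Then
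$$
s_{k+1}=-(1+\delta+O(v_k))s_k,\qquad |\rho_{k+1}^\perp|\le((1-2c)b_k+Cv_k)|s_k| .
$$
Choose $C_1$ large and then $c_*$ small. It follows that $|\rho_{k+1}^\perp|\le(1-c)b_k|s_k|\le b_k|s_{k+1}|$. Induction proves both claims. ∎

*Proof of Lemma B.3.* We have $|\omega_l|\le W$ throughout. If $\omega_l\ge0$, then $z_{l+1}\ge z_l$ and $D_{l+1}\ge D_l$. If $\omega_l\le0$, both inequalities reverse. In either case $(D_{l+1}-D_l)\omega_l\ge0$. Thus
$$
\Lambda_j=\sum_{k\le l<j}(D_{l+1}-D_l)\omega_l
$$
is entrywise nondecreasing. Summing (B.6) gives
$$
z_j-z_k=-\tfrac12G\Lambda_j+O(W),\qquad k\le j\le t .
$$
Suppose that gate $i$ first switches in step $j$ and last switches in step $j'$. Then $|z_{j,i}|+|z_{j'+1,i}|\le CW$. By (2.1),
$$
G_{ii}\Lambda_{t,i}\le\bigl(G(\Lambda_{j'+1}-\Lambda_j)\bigr)_i\le CW .
$$
If the gate never switches, $\Lambda_{t,i}=0$. Hence $|\Lambda_t|\le CW$, which proves the lemma. ∎

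*Proof of Lemma A.1.* Here time is not shifted. By the central limit theorem, $r_0$ converges in law to a nondegenerate Gaussian vector. The matrix $I-\eta K$ expands $e$ and contracts $e^\perp$. We can therefore choose $t_0$ such that $\hat r=(I-\eta K)^{t_0}r_0$ satisfies $|\langle e,\hat r\rangle|\ge1$ and $|\hat r^\perp|\le\delta/4$, with probability at least $1-\beta/2$ for large $m$.

Use (A.1) and (B.3) inductively for $t\le t_0$, with $v=\xi$ arbitrarily small. Every neuron moves by at most $O_{\mathbb P}(m^{-1/2})N$, uniformly over neurons, and $r_t=(I-\eta K)^tr_0+o_{\mathbb P}(1)$. The lemma follows. ∎

## Appendix C. Proof of Proposition A.3: the switch count

The proof has two inputs: the motion of a neuron before its first switch, and a conditional count of first switches.

**Lemma C.1 (Motion with fixed gates).** *Let $t$ be admissible. If a neuron has $D_k=D$ for all $k<t$, then*
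$$
z_t=z+\tfrac12(as_t-\delta\Phi J_t)\,GDe+O(\delta^2N).
$$
*If also $D_t=D$, then $a_t=a+\tfrac12(\Phi s_t-\delta aQJ_t)+O(\delta^2N)$.*

Fix $B\ge1$. A neuron is *exceptional* if $\min_i|z_i|\le\delta^2N$, or if at least two of $|a|,|z_1|,\dots,|z_n|$ are at most $B\delta N$. All other neurons are *regular*. By (B.1), the exceptional neurons have mass $O_B(\delta^2)$ with high probability.

**Proposition C.2 (Conditional Kac–Rice count).** *With high probability, the following holds for every $i$ and every nonempty $\Gamma\subset[0,B]^2$. Put*
$$
M_\Gamma=\sup_{(R,J)\in\Gamma}(|a|R+\Phi J),\qquad \tau=\tfrac12\delta V_iM_\Gamma .
$$
*Suppose that a set $\mathcal S$ of neurons satisfies, among regular neurons,*
$$
\{0<z_i<\tau-B\delta^2N\}\subset\mathcal S\subset\{0<z_i\le\tau+B\delta^2N\}. \tag{C.1}
$$
*Then $\mathbb E_m[F;\mathcal S]=\delta\,\mathsf S_i[FM_\Gamma]+O_B(\delta^2)$ for $F=1$ and $F=a^2q_i$.*

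*Proof of Proposition A.3.* Choose $B$ large relative to the constants in Proposition A.2 and Lemma C.1. Call a neuron *near* if $\min_i|z_i|\le B\delta N$. Near neurons have mass $O(\delta)$, and the others keep their initial gates at all admissible times. Write
$$
e^{\mathsf T}K_te=\mathbb E_m[a_t^2Q+\Phi_t^2]+\mathbb E_m[a_t^2(Q_t-Q)]. \tag{C.2}
$$

For a neuron that is not near, Lemma C.1 gives
$$
a_t^2Q+\Phi_t^2=a^2Q+\Phi^2+2a\Phi Qs_t-\delta J_tQ(a^2Q+\Phi^2)+O(\delta^2N^2).
$$
For a near neuron, the same formula holds with error $O(\delta N^2)$. Since $\mathbb E[a\Phi Q]=0$, the law of large numbers shows that the first term of (C.2) is
$$
\lambda-\tfrac12\lambda\kappa_0\delta J_t+O(\delta^2).
$$

For the second term, let $\mathcal S_{i,t}$ consist of the neurons with $z_i>0$ whose gate $i$ is closed at some time $k\le t$. A regular near neuron has just one gate $i$ that can switch. It also satisfies $D_0=D$ and $|a|>B\delta N$. By Proposition A.2(4), once that gate has been closed, it is never open at two consecutive times. Hence $Q_t-Q=-q_i\mathbf 1_{\mathcal S_{i,t}}$ unless $D_{t+1}\ne D_t$. Replacing $a_t^2$ by $a^2$ on near neurons costs $O(\delta^2)$, so
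$$
\mathbb E_m[a_t^2(Q_t-Q)]=-\sum_i\mathbb E_m[a^2q_i;\mathcal S_{i,t}]+O(\delta^2+p_t).
$$

Consider a regular near neuron whose near preactivation $z_i$ is positive. Up to and including the first time at which gate $i$ is closed, Lemma C.1 gives
$$
z_{k,i}=z_i-\tfrac12V_i(-as_k+\delta\Phi J_k)+O(\delta^2N). \tag{C.3}
$$
The signs of $s_k$ alternate, both $|s_k|$ and $\delta J_k$ change by $O(\delta^2)$ per step, and $|s_0|\le\delta^2$. Therefore
$$
\max_{k\le t}(-as_k+\delta\Phi J_k)=\delta M_t+O(\delta^2N).
$$
Thus $\mathcal S_{i,t}$ satisfies (C.1) with $\Gamma=\{(R_k,J_k):k\le t\}$. Proposition C.2 and (C.2) yield
$$
\eta\,e^{\mathsf T}K_te=2+\delta X_t+O(\delta^2+p_t).
$$
Also, $e^{\mathsf T}K_t\rho_t^\perp=e^{\mathsf T}(K_t-K)\rho_t^\perp=O(\delta^2|s_t|)$. Lemma B.1 now gives the recursion for $|s_t|$.

Suppose that all times are admissible. Then $\sum_t|\rho_t|<\infty$ and all neurons stay bounded, so the parameters converge. The estimate for the first term of (C.2) passes to the limit by continuity.

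In a regular neuron, a gate that is closed once is closed infinitely often, so it is closed at $\theta_\infty$. If instead $z_i>\delta V_iM_\infty/2+B\delta^2N$ in a regular near neuron, then (C.3) keeps $z_{t,i}$ bounded away from zero. Hence the set $\{z_i>0\ge z_{\infty,i}\}$ satisfies (C.1) with $\Gamma=\{(R_k,J_k):k\ge0\}$. Only exceptional neurons make the opposite change. Proposition C.2 gives the two fractions and
$$
\eta\,e^{\mathsf T}K(\theta_\infty)e=2+\delta X_\infty+O(\delta^2).
$$
Finally, the limiting state is $C\delta$-close, so $\|K(\theta_\infty)-K\|=O(\delta)$. Since $\lambda$ is simple, $\lambda_{\max}(K(\theta_\infty))=e^{\mathsf T}K(\theta_\infty)e+O(\delta^2)$. ∎

*Proof of Lemma C.1.* Put $Y_k=(\eta K_k)^{-1}\rho_k$. By Proposition A.2 and Lemma B.1,
$$
Y_k=\tfrac12s_ke+O(\delta|s_k|),\qquad Y_{k+1}=-\tfrac12s_ke+O(\delta|s_k|).
$$
The residual recursion gives $\rho_k=(\eta K_k)^{-1}(\rho_k-\rho_{k+1}+\epsilon_k)$. Hence
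$$
\rho_k=Y_k-Y_{k+1}+\epsilon'_k,\qquad |\epsilon'_k|\le C\bigl(\|K_{k+1}-K_k\||s_k|+|\epsilon_k|\bigr). \tag{C.4}
$$
Lemma B.1 and Proposition A.2(3) give
$$
\sum_{k<t}|\epsilon'_k|\le C\sum_{k<t}(\delta|s_k|+p_k)|s_k|=O(\delta^2).
$$
Suppose that scalars $g_k$ satisfy $g_k=g+O(\delta N)$ and $g_{k+1}-g_k=-s_k(g'+O(\delta N))$, with $g,g'=O(N)$. Summation by parts gives
$$
-\sum_{k<t}g_k\rho_k=g_tY_t-\sum_{k<t}(g_{k+1}-g_k)Y_{k+1}+O(\delta^2N)
=\tfrac12(gs_t-\delta g'J_t)e+O(\delta^2N).
$$
Taking $g_k=a_k$ and $g'=\Phi$ in (A.1) proves the formula for $z_t$. For $a_t$, take $g_k=h_{k,i}$ and $g'=a(DGDe)_i$, and sum the $i$th coordinates. ∎

*Proof of Proposition C.2.* Write $w=w^\circ+z_ix_i/G_{ii}$, where $w^\circ\perp x_i$. A superscript $\circ$ denotes evaluation at $(a,w^\circ)$. Constants in this proof may depend on $B$.

All sets under consideration lie in $\{|z_i|\le C\delta N\}$. On this set, $N^\circ\le N\le2N^\circ$ and $M_\Gamma=M_\Gamma^\circ+O(\delta N)$. The other gates agree at $w$ and $w^\circ$ unless a second preactivation is $O(\delta N)$. By (B.1), that alternative has mass $O(\delta^2)$. Outside a set of mass $O(\delta^2)$, we may therefore replace $F$ by $F^\circ$, and $\mathcal S$ lies between the sets
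$$
\mathcal S_\pm=\{0<z_i\le\tau^\circ\pm C\delta^2N^\circ\}.
$$
Rounding $\Gamma$ to the grid $\delta\mathbb Z^2$ changes $\tau^\circ$ by $O(\delta^2N^\circ)$ and the claimed value by $O(\delta^2)$. Only finitely many sets $\Gamma$ then remain, so the law of large numbers applies to all of them simultaneously.

Conditional on $(a,w^\circ)$, the variable $z_i$ has law $N(0,G_{ii})$. Hence
$$
\mathbb P(\mathcal S_\pm\mid a,w^\circ)=\frac{\tau^\circ}{\sqrt{2\pi G_{ii}}}+O\bigl(\delta^2(N^\circ)^2\bigr).
$$
Multiplying by $F^\circ$ and taking expectations gives $\delta\,\mathsf S_i[FM_\Gamma]+O(\delta^2)$. ∎

## Appendix D. Proof of Theorem 2.3: arbitrary depth

Let $\alpha=a/\sqrt m$, and let $\vartheta$ be the displacement of the hidden weights divided by $\sqrt m$. Let $H(\vartheta)\in\mathbb R^{m\times n}$ have columns $h^L(x_i)/\sqrt m$, and write $H=H(0)$. Let $\mathcal J(\vartheta)$ be the Jacobian of $H(\vartheta)$ with the gates held at their values at $\vartheta$. We use Frobenius norms for $H$ and $\vartheta$. With $H_t=H(\vartheta_t)$, gradient descent becomes
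$$
\alpha_{t+1}=\alpha_t-H_t\rho_t,\qquad 
\vartheta_{t+1}=\vartheta_t-\mathcal J(\vartheta_t)^*(\alpha_t\rho_t^{\mathsf T}),\qquad 
\rho_t=\eta H_t^{\mathsf T}\alpha_t-\frac{\eta y}{\sqrt m}. \tag{D.1}
$$
Put $\Psi=Hee^{\mathsf T}$ and $g=\mathcal J(0)^*\Psi$.

**Lemma D.1 (Estimates at initialization).** *The matrix $H^{\mathsf T}H$ converges in probability to a positive definite matrix $K$ with positive entries. For fixed $B$, the following hold with high probability.*

1. *On $|\vartheta|\le1$, we have $\|\mathcal J(\vartheta)\|\le C$, and $H(\vartheta)$ is $C$-Lipschitz.*
2. *We have $c\le|g|\le C$.*
3. *For $|\vartheta|\le B\delta$,*
$$
|\mathcal J(\vartheta)^*\Psi-g|=O_B(\delta^{1/6}),\qquad |H(\vartheta)e|^2=\lambda+2\langle g,\vartheta\rangle+O_B(\delta^{7/6}).
$$

*Proof of Theorem 2.3.* Use (2.3) without the switch term and with $\kappa_0=2|g|^2/\lambda\in[c,C]$. Then $\chi=1$ and $R_{\max}=\kappa_0^{-1/2}$, and we may take $U=5\pi/(4\sqrt{\kappa_0})$. The constants in Lemma A.4 are uniform over this range of $\kappa_0$.

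Call a state $v$-close if $|\alpha_t|,|\vartheta_t|,|\rho_t|\le v$. Put $A_t=H_t^{\mathsf T}H_t$. By (D.1),
$$
\rho_{t+1}=(I-\eta A_t)\rho_t+\epsilon_t,\qquad \epsilon_t=\eta(H_{t+1}-H_t)^{\mathsf T}\alpha_{t+1}.
$$
For each fixed $\xi>0$, with high probability every $v$-close state with $\xi\le v\le c$ satisfies
$$
\|A_t-K\|\le Cv,\qquad |\vartheta_{t+1}-\vartheta_t|+|H_{t+1}-H_t|\le Cv|\rho_t|,\qquad |\epsilon_t|\le Cv^2|\rho_t| . \tag{D.2}
$$
In particular, (B.3) holds. Since $r_0=-y$ has a nonzero component along $e$, the proof of Lemma A.1 applies. We shift time as before, and define $v_t$ as in Appendix B.

While $\delta+v_t\le c_*$, Lemma B.2 and (D.2) give
$$
|H_k\rho_k+H_{k+1}\rho_{k+1}|\le C(\delta+v_k)|s_k| .
$$
Apply (B.2) to $\rho_k$ and to the increments of $\alpha_k$, and sum the increments of $\vartheta_k$ directly. This gives (B.5). The same Gronwall argument proves assertions 1 and 2 of Proposition A.2 for the deep network.

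Next use (C.4) with $A_k$ in place of $K_k$. By (D.2), the errors again have total size $O(\delta^2)$. Summation by parts gives, for admissible $t$,
$$
\alpha_t=H_tY_t-\sum_{k<t}(H_{k+1}-H_k)Y_{k+1}+O(\delta^2)=\tfrac12s_tHe+O(\delta^2).
$$
Thus $\alpha_t\rho_t^{\mathsf T}=\tfrac12s_t^2\Psi+O(\delta^2|s_t|)$. Summing (D.1) and applying Lemma D.1(3), we obtain
$$
\vartheta_t=-\tfrac12\delta J_t\,g+O(\delta^{7/6}),\qquad 
\eta\,e^{\mathsf T}A_te=2+\delta(1-\kappa_0J_t)+O(\delta^{7/6}). \tag{D.3}
$$
Since $e^{\mathsf T}A_t\rho_t^\perp$ and $\epsilon_t$ are $O(\delta^2|s_t|)$, it follows that
$$
|s_{t+1}|=\bigl(1+\delta X_t+O(\delta^{7/6})\bigr)|s_t| .
$$
Lemma A.4 applies with $\varepsilon=\delta^{1/6}$. It gives the rate, the order of the peak loss, and summability of the residuals. By (D.1), the parameters converge to a point with zero loss.

The hidden layers contribute $O(|\alpha_\infty|^2)=O(\delta^2)$ to the tangent kernel, and $\|A_\infty-K\|=O(\delta)$. Hence $\lambda_{\max}(K(\theta_\infty))=e^{\mathsf T}A_\infty e+O(\delta^2)$. Letting $t\to\infty$ in (D.3) completes the proof. ∎

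*Proof of Lemma D.1.* On $\mathbb R^m$, write $\|b\|_p=(m^{-1}\sum_j|b_j|^p)^{1/p}$. A subscript $i$ denotes evaluation at $x_i$. For $\ell\ge2$, put $Z_\ell=\sqrt{2/m}\,W^\ell$.

Conditional on the preceding layers, the preactivation vectors of the neurons in one layer are independent Gaussians. Induction and the law of large numbers show that the normalized Gram matrices of the $h_i^\ell$ converge, and that $\|h_i^\ell\|_4\le C$ with high probability. The first limit is positive definite with positive entries, by the argument in Section 2.1. Later limits have the same properties because their Gaussian preactivations are nondegenerate.

With high probability, $\|Z_\ell\|\le C$ for all $\ell$. A displacement $\vartheta$ changes $Z_\ell$ by $O(|\vartheta|)$ in operator norm and $z_i^1$ by $O(|\vartheta|)$ in $\|\cdot\|_2$. Since gate matrices are contractions, the chain rule gives assertion 1 and $|g|\le C$. The features are positively homogeneous of degree one in $W^1$, so
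$$
\langle g,W^1/\sqrt m\rangle=|He|^2\to\lambda .
$$
Since $|W^1|/\sqrt m\to\sqrt d$, assertion 2 follows.

For assertion 3, define the initial backward vectors by
$$
b_i^L=\sum_ke_kh_k^L,\qquad b_i^{\ell-1}=Z_\ell^{\mathsf T}D_i^\ell b_i^\ell .
$$
Their $\|\cdot\|_2$ norms are bounded. We show that $\|b_i^\ell\|_4\le C$ by Gaussian conditioning, as in [4]. The case $\ell=L$ is already known.

Let $P$ project onto the span of the $h_k^{\ell-1}$. Put $\tilde Z=Z_\ell(I-P)+Z'P$, where $Z'$ is an independent copy of $Z_\ell$. The vector $\beta=D_i^\ell b_i^\ell$ depends on $Z_\ell$ only through $Z_\ell P$. Therefore $\tilde Z$ is a Gaussian matrix independent of $\beta$, and
$$
b_i^{\ell-1}=\tilde Z^{\mathsf T}\beta+P(Z_\ell-Z')^{\mathsf T}\beta .
$$
Given $\beta$, the first term has independent Gaussian entries of bounded variance. The second is a combination of the $h_k^{\ell-1}$ with bounded coefficients, because their limiting Gram matrix is invertible. Both terms have bounded $\|\cdot\|_4$ norm with high probability.

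We now count switches as in [2]. With high probability, the fraction of initial preactivations in $[-\delta^{2/3},\delta^{2/3}]$ is $O(\delta^{2/3})$. For $|\vartheta|\le B\delta$, the preactivations change by $O_B(\delta)$ in $\|\cdot\|_2$. By Chebyshev's inequality, the fraction of changed gates is $O_B(\delta^{2/3})$. Hölder's inequality gives
$$
\|(D_i^\ell(\vartheta)-D_i^\ell)b_i^\ell\|_2=O_B(\delta^{1/6}).
$$
Keep $b_i^L$ fixed and run the backward recursion at $\vartheta$. By downward induction, each $D_i^\ell b_i^\ell$ changes by $O_B(\delta^{1/6})$ in $\|\cdot\|_2$. The blocks of $\mathcal J(\vartheta)^*\Psi$ are
$$
\frac1{\sqrt m}\sum_ie_iD_i^1b_i^1x_i^{\mathsf T}\qquad\text{and}\qquad 
\frac{\sqrt2}m\sum_ie_iD_i^\ell b_i^\ell(h_i^{\ell-1})^{\mathsf T},\quad \ell\ge2,
$$
evaluated at $\vartheta$. This proves the first estimate in assertion 3.

Along the segment from $0$ to $\vartheta$, the features are continuous and piecewise polynomial, and $\mathcal J$ gives their derivative almost everywhere. Integrating the first estimate yields
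$$
\langle\Psi,H(\vartheta)-H\rangle=\langle g,\vartheta\rangle+O_B(\delta^{7/6}).
$$
Finally, $|H(\vartheta)-H|^2=O_B(\delta^2)$, and $|He|^2=\lambda+O(\delta^2)$ with high probability. Expanding $|H(\vartheta)e|^2$ proves the second estimate. ∎
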